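# Sharp Iteration Bounds for Fixed-Shape Convex Feasible Sets in Planar Rocket Landing With Angle of Attack Constraint

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The convex feasible set (CFS) method of Xie et al. replaces the angle of attack (AOA) constraint by its linearization plus a quadratic remainder. This paper determines how much any other fixed convex remainder can gain. The model is planar and continuous in time, with constant mass, no drag, fixed flight time and an AOA limit below 30°. We study local convergence to a nondegenerate optimum whose throttle switches while the AOA constraint is active. To reach fuel error $\varepsilon$, a positive definite quadratic remainder needs order $\varepsilon^{-1/2}$ iterations in the worst case. Every fixed convex remainder that vanishes to first order needs order $\varepsilon^{-1/(1+\sqrt5)}$ iterations along a sequence $\varepsilon\to0$. Young's inequality with the golden ratio as exponent attains this bound. A remainder that changes with the iteration converges geometrically. Landings satisfying our assumptions are constructed for every AOA limit below 30°.

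**INDEX TERMS** Convex feasible set, angle of attack constraint, powered landing, iteration lower bound.

## I. INTRODUCTION

A landing rocket can solve only a few convex programs per guidance update. Lossless convexification [2] treats the lower thrust bound, but the AOA constraint couples thrust with velocity and remains nonconvex. Xie et al. [1] replace it at each iteration by a convex subset, whose quadratic term is estimated with the Gersgorin theorem. They report fast convergence on a 40-node grid and prove no rate.

The method belongs to the inner approximations of Marks and Wright [3], which include the CFS algorithm of Liu et al. [4] and the Taylor constructions of Virgili-Llop and Romano [5]. Bolte and Pauwels [6] and Yu et al. [7] obtained rates for such methods in finite dimension under Kurdyka–Łojasiewicz conditions. The closest continuous-time result is due to Preininger and Vuong [8], who found a sharp rate for gradient projection at bang-bang controls. These works analyze given algorithms. We know of no earlier lower bound that covers every choice of convex remainder.

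This paper proves such a bound and matches it. Let $\varphi=(1+\sqrt5)/2$. For the simplified model of Sec. II, under assumptions (A1)–(A3) and for starts near the optimum, the worst-case iteration counts are as follows.

| Remainder | Iterations to fuel error $\varepsilon$ |
|---|---|
| Positive definite quadratic, as in [1] | at least $c\,\varepsilon^{-1/2}$ |
| Any fixed shape | at least $c\,\varepsilon^{-1/(2\varphi)}$ along a sequence |
| Powers $\varphi$ and $\varphi^2$ | at most $C\varepsilon^{-1/(2\varphi)}$ |
| Huber type with shrinking threshold | at most $C\log(1/\varepsilon)$ |

The obstruction comes from two competing corrections. The method must change the throttle by a large amount over a short time, and it must turn the velocity by a small amount over a long time. The AOA constraint contains the product of these changes. A convex subset that makes one of them cheap therefore makes the other expensive.

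Sec. II states the problem and Sec. III defines the convex sets. Sec. IV analyzes one iteration, Sec. V proves the bounds, and Sec. VI concludes.

## II. PROBLEM DESCRIPTION

### A. THE LANDING PROBLEM

Identify the plane of motion with $\mathbb C$, with the real axis pointing up, and write $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. The mass is 1 and $t_f$ is fixed. Let $0<T_{\min}<T_{\max}$, $0<g_0<T_{\max}$ and $0<\eta<\pi/6$.

**P1:** Minimize $J(T)=\int_0^{t_f}\max(|T|,T_{\min})\,dt$ subject to

$$\dot r=v,\quad \dot v=T-g_0,\quad (r,v)(0)=(r_0,v_0),\quad (r,v)(t_f)=0,\quad |T|\le T_{\max},\tag{1}$$

$$\langle v,T\rangle+|v||T|\cos\eta\le0.\tag{2}$$

This is the thrust relaxation of [1], [2] with its slack variable eliminated. A feasible profile with $|T|\ge T_{\min}$ is also feasible for the unrelaxed problem. Only (2) is nonconvex, so slow convergence cannot be attributed to linearized dynamics.

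Write $T=-\sigma e^{i\alpha}v/|v|$ with $\sigma=|T|$. Then (2) reads $|\alpha|\le\eta$. Let $s=\eta-|\alpha|$ be the slack, and let $\varsigma$ be the sign of $\alpha$, with $\varsigma=1$ at $\alpha=0$.

Positive constants $c,C$ may change between lines. They depend on the data and on the method, but not on the iterate.

### B. THE OPTIMAL TRAJECTORY

Let $T^*$ be feasible, with $v^*\ne0$ before $t_f$. Suppose there are $Q(t)=Q_0+Q_1t$, with $Q_0,Q_1$ linearly independent over $\mathbb R$, and a continuous nonvanishing costate $P$ such that

$$P(t)=Q(t)+\int_t^{t_f}\mu\,\frac{iv^*}{|v^*|^2}\,dt',\qquad \mu=\langle P,iT^*\rangle.\tag{3}$$

Put $p=\langle P,T^*\rangle/\sigma^*$ and $\beta=\arg(-P/v^*)$. For any thrust profile $T$, with $v$ integrated from $v_0$, define

$$A=v/v^*-1,\qquad B=T/T^*-1,\qquad \chi=\arg(T/T^*),$$

$$D=\max(\sigma,T_{\min})-\sigma^*-p(\sigma\cos\chi-\sigma^*),$$

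with $\chi=0$ if $T=0$. We assume the following throughout.

- **(A1)** $\beta$ extends continuously to $[0,t_f]$, $-\eta<\beta<\pi/2$, and $\alpha^*=\min(\beta,\eta)$. Both $\beta(0)$ and $\beta(t_f)$ are less than $\eta$.
- **(A2)** There is $t_s\in(0,t_f)$ with $(p-1)/(t-t_s)\ge c$. The throttle $\sigma^*$ is $T_{\min}$ before $t_s$ and $T_{\max}$ after it. Moreover $\beta(t_s)>\eta$, and $\arg v^*$ has nonzero left derivative at $t_s$.
- **(A3)** $5\int\mu|A||B|\le\int D$ for every profile with $|T|\le T_{\max}$.

The first two conditions describe an extremal that switches inside an AOA-limited arc. The third is a second-order sufficient condition.

These assumptions give $p\ge c$ and $\mu\ge0$, and $\mu>0$ exactly where $\beta>\eta$. Fix a compact interval $I$ centered at $t_s$ on which $\beta>\eta$. Fix $t_2\in(t_s,t_f)$ with $\beta<\eta$ on $[t_2,t_f]$. Call $[0,t_2]$ the *head* and $[t_2,t_f]$ the *tail*. On the tail, $T^*=T_{\max}Q/|Q|$, $|Q|>1$ and $|v^*|\ge c(t_f-t)$.

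Define

$$G(T)=J(T)-J(T^*),\qquad \Pi(T)=\int\langle Q,T-T^*\rangle,\qquad M(T)=\Big(\int(T-T^*),\int t(T-T^*)\Big).$$

The terminal conditions are equivalent to $M(T)=0$, which implies $\Pi(T)=0$. By (3) and Fubini's theorem, the difference of any two profiles satisfies

$$\Delta\Pi=\int\langle P,\Delta T\rangle-\int\mu\operatorname{Im}(\Delta v/v^*).\tag{4}$$

Proposition 1 shows that $T^*$ is the unique optimum, with or without the relaxation. It uses the standard bang-bang growth argument [9].

**Proposition 1:** Suppose $T$ satisfies (1), and satisfies (2) on the head. Then $G(T)\ge\frac45\int D\ge0$. With $\delta=\sqrt{G(T)}$,

$$D\ge c\big(|t-t_s||\sigma-\sigma^*|+\chi^2+(T_{\min}-\sigma)_+\big),\tag{5}$$

$$\|T-T^*\|_1+\|v-v^*\|_\infty+\|\chi\|_2\le C\Big(\int D\Big)^{1/2}\le C\delta.\tag{6}$$

Inequality (5) and the first inequality in (6) hold for every profile with $|T|\le T_{\max}$.

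**Proof:** We have

$$D=|1-p|\,|\max(\sigma,T_{\min})-\sigma^*|+p(T_{\min}-\sigma)_++p\sigma(1-\cos\chi),$$

which gives (5). Every $f$ with $0\le f\le T_{\max}$ satisfies $(\int f)^2\le4T_{\max}\int|t-t_s|f$. Taking $f=|\sigma-\sigma^*|$ gives the first inequality in (6).

Next, $\langle P,T-T^*\rangle=p\sigma^*\operatorname{Re}B+\mu\operatorname{Im}B$. Where $\mu>0$, the argument of $(1+B)(1+\bar A)$ is $\alpha-\eta$. Hence (4) gives, for any profile,

$$G(T)-\Pi(T)=\int D+\int\mu\big[\operatorname{Im}(B\bar A)+|1+A||1+B|\sin(\eta-\alpha)\big].\tag{7}$$

Under our hypotheses $\Pi(T)=0$ and the sine is nonnegative, so (A3) finishes the proof. ∎

Proposition 2 provides landings to which the results apply.

**Proposition 2:** There are $r_0,v_0,t_f$ satisfying (A1)–(A3) in each of these cases.

(a) The thrust bounds are 100 kN and 300 kN and the weight is 264.6 kN, the initial weight in [1]. The limit $\eta$ is any sufficiently small angle.

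(b) The limit $\eta\in(0,\pi/6)$ is arbitrary. The vehicle has a suitable weight and a sufficiently narrow throttle range.

The proof is in Appendix A.

## III. CONVEX FEASIBLE SETS

### A. RULES OF FIXED SHAPE

Let $(v_r,T_r)$ be a reference point satisfying (2), with both entries nonzero. Describe $(v,T)$ by its relative increment

$$z=(a,b)=(v/v_r-1,\;T/T_r-1).$$

The linearized change of AOA is $\lambda(z)=\operatorname{Im}(b-a)$. The exact relation is

$$\lambda(z)+\operatorname{Im}(b\bar a)=|1+a||1+b|\sin(\alpha-\alpha_r).\tag{8}$$

A *rule* assigns to each reference a closed convex set $\Lambda$ of increments, all of which satisfy (2) with $v,T\ne0$.

The rule has *fixed shape* if there are constants $c_1,C_1>0$ and convex functions $\omega_\pm:\mathbb C^2\to[0,\infty)$, with $\omega_\pm(z)=o(|z|)$ at zero, such that the following hold at every reference.

- **(R1)** $z\in\Lambda$ whenever $|z|\le c_1$ and $\varsigma_r\lambda(z)+C_1\omega_{\varsigma_r}(z)\le c_1s_r$. If $|T_r|<T_{\min}/2$, this is required only for $\operatorname{Re}b\ge0$.
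- **(R2)** Every $z\in\Lambda$ satisfies $\varsigma_r\lambda(z)+c_1\omega_{\varsigma_r}(z)\le C_1s_r$.

Up to constants, $\Lambda$ is thus the linearized constraint tightened by a convex remainder. The remainder need not be smooth, separable or homogeneous.

### B. TWO FAMILIES

In these variables, the normalized set of [1, Eq. (30)], with its coefficient $\kappa$ at the final value 1, is

$$(\cos\eta-\cos\alpha_r)(1+5\operatorname{Re}(a+b))+\sin\alpha_r\,\lambda(z)+\tfrac12z^{\mathsf T}Ez\le0.\tag{9}$$

Let $E$ be any symmetric matrix, possibly depending on the reference, whose eigenvalues lie between two positive constants and which is large enough for (9) to define a rule. The set (9) is then uniformly bounded. Also, $\cos\alpha_r-\cos\eta$ is comparable to $s_r$, and $\sin\alpha_r=\varsigma_r\sin\eta+O(s_r)$. So (9) has fixed shape with $\omega_\pm=|z|^2$.

For the second family, take convex nondecreasing $U,V\ge0$ that are $o(x)$ at zero. Require $U(x),V(x)\le2x$ and $xy\le U(x)+V(y)$ for $x,y\in[0,\frac12]$. Define $\Lambda$ by

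$$\begin{gathered}\pm\operatorname{Im}\big(e^{i(\alpha_r\mp\eta)}(1+b+\bar a)\big)+U(|a|)+V(|b|)\le0\quad\text{(both signs)},\\ |a|,|b|\le\tfrac12,\qquad \operatorname{Re}b\ge0\ \text{ if }|T_r|<T_{\min}/2.\end{gathered}\tag{10}$$

The omitted term $b\bar a$ has modulus at most $U+V$. So (10) implies $\sin(\pm\alpha-\eta)\le0$, which is (2). The inequality with sign $\varsigma_r$ reads

$$\cos s_r\,\varsigma_r\lambda+U+V\le\sin s_r\,(1+\operatorname{Re}(a+b)),$$

and the other one holds for all small $z$. Thus (10) has fixed shape with $\omega_\pm=U(|a|)+V(|b|)$, and $c_1,C_1$ depend only on $\eta$.

## IV. THE SUCCESSIVE SOLUTION PROCEDURE

Fix a rule of fixed shape. Given an iterate $T$, the next iterate $T^+$ is any solution of the following convex problem.

**P2:** Minimize $J$ subject to (1) and $z(t)\in\Lambda(v(t),T(t))$ almost everywhere.

Call $T$ *regular* if it is feasible for P1, $T\ne0$ almost everywhere, $|T-T^*|\le\varepsilon_1$ on the tail, and $G(T)\le\varepsilon_0$. We choose $\varepsilon_1$ small and then $\varepsilon_0$ small. Write $\delta=\sqrt{G(T)}$ and $Z=\{t:\sigma<T_{\min}/2\}$. By (5), $Z$ has measure at most $C\delta^2$.

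On the head, $|v|\ge c$. We can therefore specify a comparison profile $\hat T$ there by prescribing $(\hat\sigma,\hat\alpha)$ and solving $\dot{\hat v}=-\hat\sigma e^{i\hat\alpha}\hat v/|\hat v|-g_0$. Suppose

$$|\hat\sigma/\sigma-1|+|\hat\alpha-\alpha|\le\zeta(t)\quad\text{on the head},\tag{11}$$

where $\|\zeta\|_\infty$ is small. Put $\zeta'=\zeta+\|\zeta\|_1$. Gronwall's inequality gives, on the head,

$$|\hat v/v-1|\le C\|\zeta\|_1,\qquad|\hat T/T-1|\le C\zeta'.\tag{12}$$

Proposition 3 computes the first-order effect of such a change.

**Proposition 3:** Let $T\ne0$ satisfy $\|T-T^*\|_1+\|\chi\|_2\le C\delta$ with $\delta$ small. If (11) holds and $\hat T=T$ on the tail, then

$$\Pi(\hat T)-\Pi(T)=\int_0^{t_2}\Big[p(\hat\sigma-\sigma)+\mu\frac{\sigma}{\sigma^*}(\hat\alpha-\alpha)\Big]+O\Big(\int_0^{t_2}(|\chi|+\delta+\zeta)\zeta\Big).\tag{13}$$

**Proof:** Let $\vartheta=\arg(\hat v/v)$. By (12),

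$$\hat T-T=T\big(\hat\sigma/\sigma-1+i(\hat\alpha-\alpha)+i\vartheta\big)+O(\zeta'^2),$$

$$\vartheta=\operatorname{Im}((\hat v-v)/v^*)+O\big((\delta+\|\zeta\|_1)\|\zeta\|_1\big).$$

Also $\langle P,T\rangle=p\sigma+O(|\chi|)$ and $\langle P,iT\rangle=\mu\sigma/\sigma^*+O(|\chi|)$. Substitute these in (4). The terms in $\vartheta$ cancel up to the stated error, because $\|\sigma-\sigma^*\|_1+\|\chi\|_1\le C\delta$ and $\|\zeta\|_1^2\le C\int\zeta^2$. ∎

Call $\hat T$ a *trial* for $T$ if $|\hat T|\le T_{\max}$ and, on the head, (11) holds, $\varsigma(\hat\alpha-\alpha)\le c_1s/2$, and $\hat\sigma\ge\sigma$ on $Z$.

Let $\mathcal K$ be the convex set of profiles, bounded by $T_{\max}$, whose increments from $T$ lie in $\Lambda$ on the head. No terminal condition is imposed in $\mathcal K$.

Choose nondecreasing $U,V$, both $o(x)$ at zero, such that $U(|a|)+V(|b|)$ bounds $\omega_\pm(z)$ and $|a||b|$ for small $z$. For (10), use its own pair. In general, one may take

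$$U(x)=V(x)=\max_{|z|\le2x}\big(\omega_+(z)+\omega_-(z)+|z|^2\big).$$

Proposition 4 moves a trial into $\mathcal K$.

**Proposition 4:** For a trial $\hat T$ of a regular $T$, there is $\tilde T\in\mathcal K$ with $J(\tilde T)=J(\hat T)$ and $\|\tilde T-\hat T\|_1\le C\|e\|_1$, where

$$e=C_3\big[U(C_2\|\zeta\|_1)+V(C_2\zeta')+\mathbf 1_Z\,\zeta'^2\big].\tag{14}$$

In particular, $\|e\|_1=o(\|\zeta\|_1)$ as $\|\zeta\|_\infty\to0$, uniformly in $T$.

**Proof:** On the head, set $\tilde\alpha=\hat\alpha-\varsigma e$ and $\tilde\sigma=\hat\sigma(1+e\mathbf 1_Z)$. Keep the tail of $\hat T$.

For any function $0\le e\le\zeta'$, the increment from $T$ to $\tilde T$ satisfies $|a|\le C_2\|\zeta\|_1$ and $|b|\le C_2\zeta'$ by (12). The constant $C_2$ is independent of $e$. For each $C_3$, the function (14) satisfies $e\le\zeta'$ once $\|\zeta\|_\infty$ is small.

The right side of (8) is $\tilde\alpha-\alpha$ times a factor in $[\frac12,2]$. Hence

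$$\varsigma\lambda\le c_1s-e/2+|a||b|.$$

For large $C_3$ this gives the inequality in (R1). On $Z$, it also makes $\operatorname{Re}b\ge(1+e)\cos(C\zeta')-1\ge0$. So $\tilde T\in\mathcal K$.

The cost is unchanged because $\tilde\sigma<T_{\min}$ on $Z$. The distance bound follows from Gronwall's inequality. ∎

Proposition 5 compares the next iterate with every trial.

**Proposition 5:** If $T$ is regular, P2 has a solution. Every solution $T^+$ is regular and has $G(T^+)\le G(T)$. If $\delta>0$, every trial satisfies

$$J(T^+)\le J(\hat T)-\Pi(\hat T)+o(1)|M(\hat T)|+C\|e\|_1,\tag{15}$$

where $o(1)\to0$ uniformly as $\delta\to0$.

The proof is in Appendix B.

## V. THE CONVERGENCE BOUNDS

Let $N(\varepsilon)$ be the supremum of the number of iterations needed to reach $G\le\varepsilon$. The supremum is over regular starts with $|T|\ge T_{\min}$ and over choices of solutions to P2.

### A. THE LOWER BOUND

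**Theorem 1:** Consider P1 under (A1)–(A3), with $\varepsilon_1$ and $\varepsilon_0$ sufficiently small.

(i) Every rule of fixed shape satisfies $\displaystyle\limsup_{\varepsilon\to0}\varepsilon^{1/(2\varphi)}N(\varepsilon)>0$.

(ii) If also $\omega_+(z)\ge c|z|^2$, as for (9), then $N(\varepsilon)\ge c\,\varepsilon^{-1/2}$ for all small $\varepsilon$.

Both bounds hold however the solutions of P2 are selected.

We need two preparations. Call a time *good* for $T$ if $\sigma\ge T_{\min}/2$ and $|\chi|\le c_2$, where $c_2$ is a small constant. By (5), the other times have measure at most $CG(T)$. At good times in $I$ we have $\alpha=\eta+\chi-\arg(v/v^*)>0$.

Proposition 6 shows that each iteration converts existing slack into a fuel saving.

**Proposition 6:** Every regular $T$ satisfies

$$G(T)-G(T^+)\ge c\int_{I\cap\{\text{good}\}}s\,dt.\tag{16}$$

**Proof:** Assume $\delta>0$, since otherwise $s=0$ on $I$. Keep $\sigma$ and the tail, and increase $\alpha$ by $\zeta=\theta s\mathbf 1_{I\cap\{\text{good}\}}$. For a small fixed $\theta$, this is a trial with $J(\hat T)=J(T)$.

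By (13), $\Pi(\hat T)\ge c\|\zeta\|_1$ if $c_2,\theta,\delta$ are small. Also $|M(\hat T)|\le C\|\zeta\|_1$. Take $\theta$, and then $\varepsilon_0$, so small that the last two terms of (15) total at most $c\|\zeta\|_1/2$. This proves (16). ∎

Proposition 7 supplies the difficult starts.

**Proposition 7:** There is a compact interval $I'\subset I$ of positive length, lying before $t_s$, with the following property. For each small $\delta>0$ there is a regular $T_\delta$ with $|T_\delta|\ge T_{\min}$ and $G(T_\delta)\le C\delta^2$ such that

$$|\sigma-\sigma^*|=T_{\max}-T_{\min}\quad\text{for }\ \tfrac12\delta\le|t-t_s|\le\tfrac34\delta,\tag{17}$$

$$|\arg(v/v^*)|\ge c\delta\quad\text{on }I'.\tag{18}$$

The proof is in Appendix C.

**Proof of Theorem 1:** Start from $T^0=T_\delta$. Let $K=K(\delta)$ be the first index with $G(T^K)\le\gamma\delta^2$, where $\gamma$ is a small constant. By (6) and (18), $K\ge1$. In Steps 1 and 2, suppose $K\le c_3/\delta$, with $c_3$ small.

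Every iterate has $G\le C\delta^2$. Summing (16) gives

$$\sum_{k=0}^{K}\int_{I\cap\{\text{good for }T^k\}}s_k\,dt\le C\delta^2.\tag{19}$$

We consider pairs $(k,t)$ with $0\le k<K$. Write $z=(a,b)$ for the increment from $T^k$ to $T^{k+1}$ at time $t$.

*Step 1: a throttle increment.* Choose a sign, and let $I_\pm$ be the interval where $\frac12\delta\le\pm(t-t_s)\le\frac34\delta$. By (5), $\int_{I_\pm}|\sigma^K-\sigma^*|\le C\gamma\delta$. With (17), this gives

$$\sum_k\int_{I_\pm}\pm(\sigma^{k+1}-\sigma^k)\ge c\delta.$$

Discard pairs whose time fails to be good for $T^k$ or for $T^{k+1}$. They contribute at most $CK\delta^2\le Cc_3\delta$. Also discard pairs with $\pm(\sigma^{k+1}-\sigma^k)<c_4/K$. They contribute at most $c_4\delta/4$.

For small $c_3,c_4$, the remaining pairs contribute at least $c\delta/2$. Comparison with (19) yields one of them with

$$y:=|\sigma^{k+1}/\sigma^k-1|\ge c/K,\qquad s_k+s_{k+1}\le C\delta y.$$

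At this pair, $\delta\le y\le C$ and $|a|\le C\delta$. Since $\arg(1+b)=\arg(1+a)+s_k-s_{k+1}$, we have $\operatorname{Im}b=O(\delta)$ and $\operatorname{Re}b=\pm y+O(\delta^2)$.

Equation (8) gives $|\lambda(z)|\le C\delta y$. Then (R2) gives $\omega_+(z)\le C\delta y$.

Convexity gives $\omega_+(\theta z)\le\theta\omega_+(z)$ for $0\le\theta\le1$. Scaling $z$ down therefore produces, **for either sign**, a vector with

$$\operatorname{Re}b=\pm\frac{c_5}{K},\qquad|a|+|\operatorname{Im}b|\le C\delta,\qquad|\lambda|+\omega_+\le\frac{C\delta}{K}.\tag{20}$$

Here $c_5\le c_1$ is a fixed small constant.

If $\omega_+\ge c|z|^2$, then (20) forces $K\ge c/\delta$. The same bound is immediate when $K>c_3/\delta$. Taking $\varepsilon=\gamma\delta^2$ proves (ii).

*Step 2: a turning increment.* By (6) and (18), for small $\gamma$,

$$\sum_k\int_{I'}x\,dt\ge c\delta,\qquad x:=|\arg(1+a)|\le C\delta.$$

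Discard pairs at which, for either iterate, the time is not good or $|\sigma-\sigma^*|>\delta$. Since $I'$ is separated from $t_s$, (5) bounds the discarded measure by $C\delta$ for each $k$. The discarded contribution is thus at most $CK\delta^2$. Also discard pairs with $x<c_4\delta/K$.

As before, (19) yields a remaining pair with

$$x\ge c_4\delta/K,\qquad s_k+s_{k+1}\le C\delta x.$$

At this pair, $|z|\le C\delta$, $|\operatorname{Im}a|$ is comparable to $x$, and $|\operatorname{Im}b|\le Cx$. Use (8), (R2) and

$$\operatorname{Im}(b\bar a)=\operatorname{Im}b\operatorname{Re}a-\operatorname{Re}b\operatorname{Im}a\tag{21}$$

to get $|\lambda|+\omega_+\le C\delta x$. Scaling down gives a vector with

$$|\operatorname{Im}a|=\frac{c_5\delta}{K},\qquad|\operatorname{Im}b|\le\frac{C\delta}{K},\qquad|z|\le C\delta,\qquad|\lambda|+\omega_+\le\frac{C\delta^2}{K}.\tag{22}$$

*Step 3: combining two scales.* Let $\delta_2$ be small and put $\delta_1=\delta_2^{\varphi}$. Suppose that

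$$K(\delta_j)\le\kappa\,\delta_j^{-1/\varphi}\qquad(j=1,2),\tag{23}$$

where $\kappa\le c_3$ is a small constant. Put $X=\delta_2/K(\delta_2)$ and $Y=1/K(\delta_1)$. Since $1+1/\varphi=\varphi$,

$$\delta_1\le\kappa X,\qquad\delta_2\le\kappa Y,\qquad W:=\delta_1Y+\delta_2X\le2\kappa XY.$$

Take $z_2$ from (22) at scale $\delta_2$. Take $z_1$ from (20) at scale $\delta_1$, choosing its sign so that $\operatorname{Re}b_1\operatorname{Im}a_2<0$. Both vectors satisfy $|\lambda|+\omega_+\le CW$.

Let $z_3=(0,-iLW)$ and $z=(z_1+z_2+z_3)/3$. We have $\lambda(z_3)=-LW$ and $\omega_+(z_3)=o(W)$. For a large constant $L$, independent of $\kappa$, and small $\delta_2$, convexity gives

$$\lambda(z)+C_1\omega_+(z)\le0,\qquad|z|\le c_1.$$

Apply (R1) at a reference with $\alpha_r=\eta$ and $|T_r|=T_{\max}$. It shows that $z\in\Lambda$, so the corresponding point satisfies (2). By (8),

$$\lambda(z)+\operatorname{Im}(b\bar a)\le0.\tag{24}$$

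On the other hand, $3\operatorname{Re}b=\operatorname{Re}b_1+O(\kappa Y)$ and $3\operatorname{Im}a=\operatorname{Im}a_2+O(\kappa X)$. For small $\kappa$, it follows that $-\operatorname{Re}b\operatorname{Im}a\ge cXY$. The remaining terms satisfy

$$|\operatorname{Im}b\operatorname{Re}a|\le CX\delta_2\le C\kappa XY,\qquad|\lambda(z)|\le CW\le C\kappa XY.$$

By (21), the left side of (24) is positive for small $\kappa$. This is a contradiction.

Thus, for every small $\delta_2$, (23) fails for at least one $j$. Taking $\varepsilon=\gamma\delta_j^2$ proves (i). ∎

### B. THE UPPER BOUNDS

Theorem 2 shows that both exponents are attained. It also shows that Theorem 1 needs the shape to be fixed.

**Theorem 2:** Consider P1 under (A1)–(A3), with $\varepsilon_1$ and $\varepsilon_0$ sufficiently small, and use the sets (10).

(i) If $U(x)=x^{\varphi}/\varphi$ and $V(y)=y^{\varphi^2}/\varphi^2$, then $N(\varepsilon)\le C\varepsilon^{-1/(2\varphi)}$.

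(ii) If $U(x)=V(x)=x^2/2$, then $N(\varepsilon)\le C\varepsilon^{-1/2}$.

(iii) At iteration $k$, use

$$U(x)=\tfrac12x^2+(x-\rho)_+,\qquad V(y)=\max_{0\le x\le\rho}\big(xy-\tfrac12x^2\big),\qquad\rho=\rho_0q^k.$$

There are $\rho_0>0$ and $q\in(0,1)$, depending on the data, for which $G(T^k)\le\varepsilon_0q^{2k}$ from every regular start with $|T|\ge T_{\min}$.

The pairs in (i) and (ii) are admissible by Young's inequality, since $\varphi^{-1}+\varphi^{-2}=1$. In (iii), $V$ is Huber's function [10], and admissibility follows from $xy\le\min(x,\rho)y+(x-\rho)_+$.

**Proof:** The second line of (10) keeps $\sigma\ge T_{\min}/4$ at all iterates. We first prove that, for all $\theta>0$ below a fixed constant,

$$G(T^+)\le(1-\theta/4)\delta^2+C\big[U(C\theta\delta)+\delta V(C\theta)\big].\tag{25}$$

Assume $\delta>0$. On the head, let $(a,b)$ be the increment from $T$ to $T^*$. Then $|a|\le C\delta$ and $|b|\le C|T-T^*|$. The profile $T_\theta=T+\theta(T^*-T)$ satisfies $M(T_\theta)=0$ and $J(T_\theta)\le J(T)-\theta\delta^2$.

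Since $-2\eta\le\varsigma(\alpha^*-\alpha)\le s$,

$$\begin{aligned}\varsigma\operatorname{Im}\big((1+\theta b)(1+\theta\bar a)\big)&=\theta\varsigma\operatorname{Im}\big((1+b)(1+\bar a)\big)-(\theta-\theta^2)\varsigma\operatorname{Im}(b\bar a)\\&\le C\theta s+\theta|a||b|.\end{aligned}$$

Hence $\varsigma(\alpha_\theta-\alpha)\le C\theta s+d$, where $d=2\theta|a||b|$.

Define $\hat T$ by $\hat\sigma=|T_\theta|$ and $\hat\alpha=\alpha_\theta-\varsigma d$ on the head, and by $\hat T=T_\theta$ on the tail. On $Z$ we have $|\chi|\le2\eta+C\delta\le\pi/3$. So $\operatorname{Re}b=(\sigma^*/\sigma)\cos\chi-1\ge0$ there, and $\hat\sigma\ge\sigma$. Thus $\hat T$ is a trial with $\zeta=C\theta(\delta+|T-T^*|)$.

Apply Proposition 3 with base profile $T_\theta$. We have $|\chi_\theta|\le|\chi|$, $d\le C\theta\delta|T-T^*|$ and $\|T-T^*\|_2\le C\sqrt\delta$. The error in (13) is therefore $O(\theta\delta^{5/2})$. Furthermore,

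$$(\sigma_\theta/\sigma^*)|a||b|=(1+O(\theta+\delta))|A||B|.$$

By (A3) and Proposition 1, $\int\mu|A||B|\le\delta^2/4$. Consequently,

$$-\Pi(\hat T)\le\big(\tfrac12+O(\theta+\sqrt\delta)\big)\theta\delta^2,\qquad|M(\hat T)|\le C\|d\|_1\le C\theta\delta^2.$$

Finally, $\zeta'\le C\theta$ and $\|\zeta'\|_1\le C\theta\delta$. Convexity of $V$ and the bound on the measure of $Z$ give

$$\|e\|_1\le C\big[U(C\theta\delta)+\delta V(C\theta)+\theta^2\delta^2\big].$$

Substitution in (15) proves (25).

For (i), take $\theta=c_6\delta^{1/\varphi}$. The bracket in (25), divided by $\theta\delta^2$, is at most

$$C\big(\theta^{\varphi-1}\delta^{\varphi-2}+\theta^{\varphi}\delta^{-1}\big)=C\big(c_6^{1/\varphi}+c_6^{\varphi}\big).$$

For small $c_6$, we obtain $G_{k+1}\le G_k-cG_k^{1+m}$ with $m=1/(2\varphi)$. So $G_k^{-m}$ increases by at least $mc$ at each step, which proves (i). For (ii), the choice $\theta=c_6\delta$ gives the same recurrence with $m=1/2$.

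For (iii), we need uniformity in $\rho$. The constants in (R1) are uniform, and so is the bound $\omega_\pm(z)\le4|z|$, which suffices on the tail in Appendix B. Also $V(y)\le\min(y^2/2,\rho y)$, and $U(x)=x^2/2$ for $x\le\rho$. Proposition 4 is therefore uniform over trials with $C_2\|\zeta\|_1\le\rho$.

Fix a large $L$, suppose $\delta\le L\rho$, and set $\theta=L^{-2}$. The trial above meets this condition. The trials in Appendix B have $\|\zeta\|_1\le C\delta^{3/2}$, so they meet it when $\varepsilon_0$ is small in terms of $L$. Hence $T^+$ is regular and (25) holds, with $C$ independent of $\rho$ and $L$.

If also $\delta\ge L\rho/2$, the bracket in (25) is at most $C\theta\delta^2/L$. For large $L$, this gives $G(T^+)\le q^2\delta^2$ with $q^2=1-\theta/8$. If $\delta<L\rho/2$, we still have $G(T^+)\le\delta^2$. In both cases $\sqrt{G(T^+)}\le Lq\rho$. Induction from $\rho_0=\sqrt{\varepsilon_0}/L$ proves (iii). ∎

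## VI. CONCLUSION

For the planar landing model under (A1)–(A3), changing the remainder of the CFS method can lower the local worst-case iteration exponent from $1/2$ to $1/(1+\sqrt5)\approx0.309$. No fixed shape lowers it further. A shape that changes with the iteration can converge geometrically.

These bounds concern continuous time, so they do not contradict the 40-node experiments in [1]. We have not proved counterparts for a finite grid, or for models with drag, variable mass or free flight time.

## APPENDIX

### A. PROOF OF PROPOSITION 2

We construct an extremal backward from $t=6$ and then shift the time origin. Let $h>0$ be small and write $\eta=\eta_0+h$. We choose a unit number $n$ such that $d=T_{\max}n-g_0$ satisfies $\arg(n/d)=\eta_0$. Put $R=T_{\max}\cos\eta_0/|d|$.

In case (a), take $\eta_0=0$, $n=1$ and $(T_{\min},T_{\max},g_0)=(100,300,264.6)$, in units with mass 1. Then $R=300/35.4>8$.

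In case (b), take $T_{\max}=1$, $T_{\min}=1-h^2$, and

$$|d|=\cos\eta_0-\sqrt{g_0^2-\sin^2\eta_0},\qquad n=\frac{g_0}{1-|d|e^{-i\eta_0}}.$$

Fix $g_0<1$ so close to 1 that $R>8$ in the limit $h\to0$.

Set $Q=n(t-ihb_0)$, with $b_0>0$ chosen below. Starting from $v(6)=0$ and $P(6)=Q(6)$, integrate

$$\dot v=T-g_0,\qquad\dot P=n-i\mu v/|v|^2.$$

Use $\alpha=\min(\beta,\eta)$, with maximum thrust when $p>1$ and minimum thrust when $p<1$. Near $t=6$, take the explicit solution $P=Q$, $T=T_{\max}Q/|Q|$.

Write $-v=(d/|d|)ue^{ih\vartheta}$ and $P=nwe^{ih\psi}$. Then $\beta=\eta_0+hf$, where $f=\psi-\vartheta$. The limit equations as $h\to0$ are $w=t$ and

$$(u\vartheta)'=-\sigma\cos\eta_0\,\big(\vartheta+\min(f,1)\big),\qquad(t\psi)'=\frac{\sigma t\cos\eta_0}{u}(f-1)_+.\tag{26}$$

The switch is at $t=1$, and $u=|d|(6-t)$ for $t\ge1$. In case (b), this formula also holds for $t<1$. In case (a), $u=177-164.6(1-t)\ge12.4$ on $[0,1]$.

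Going backward, as long as $t\ge1$ and $f\le1$, the solution is

$$\psi=-\frac{b_0}{t},\qquad\vartheta=-Rb_0\frac{\ln(6/t)}{6-t},\qquad f=b_0F(t),\qquad F(t)=R\frac{\ln(6/t)}{6-t}-\frac1t.$$

We have $F(6)=(R-1)/6>0$. For $1\le t\le6$,

$$t^2F'(t)=1-R\int_0^1\frac{x\,dx}{1+(6/t-1)x}\le1-8\,\frac{5-\ln6}{25}<0.$$

Fix $b_0$ slightly larger than $1/F(1)$. Then $0<f(6)<1$, and $f$ reaches 1 at a time slightly greater than 1. By continuity of (26), $f'$ stays negative over the remaining short interval. Hence $f(1)>1$.

The explicit formula and the same continuity give $\vartheta'(1+)>0$. The left derivative is equal to this in case (b), and larger by $200/u(1)$ in case (a).

Continue backward from $t=1$. By (26), $\psi\le-b_0/t$. While $f\ge0$, the function $\vartheta$ solves a linear equation with bounded coefficients and bounded forcing, so it stays bounded. Therefore $f$ reaches zero at a positive time. Take the largest such time $t_0$ as the initial time.

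For small $h$, the exact rescaled solution converges uniformly to this limit on $[t_0,6]$. Near touchdown this follows from the explicit thrust. Elsewhere it follows from continuous dependence for Lipschitz equations with one transversal switch, since $p=t+O(h)$ and $\dot p=1+O(h)$. The one-sided derivatives at the switch converge as well. This verifies (3), (A1) and (A2). Define $r_0$ by integrating $v$ backward from the landing site.

The constants in (5) and in the first inequality of (6) are independent of $h$. Also $\mu=O(h)$, and $|v^*|\ge c$ where $\mu>0$. Hence

$$\int\mu|A||B|\le Ch\|T-T^*\|_1^2\le Ch\int D.$$

This gives (A3) for small $h$. ∎

### B. PROOF OF PROPOSITION 5

We use the following fact. If an affine function $Q'$ is parallel to $Q$ on an interval, then it is a constant real multiple of $Q$. Indeed, write $Q'=f_0Q_0+f_1Q_1$ with $f_0,f_1$ real and affine. Parallelism gives $f_1=tf_0$, so $f_0$ is constant.

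If $\delta=0$, then $T^+=T=T^*$ by Proposition 1. Assume $\delta>0$.

First minimize $J$ over $\mathcal K\cap\{M=0\}$. This set contains $T$ and is closed, bounded and convex in $L^2$, so a minimizer $T^+$ exists. It has $G(T^+)\le\delta^2$, and Proposition 1 applies to it.

The set $\{(J(T')+x,M(T')):T'\in\mathcal K,\ x\ge0\}$ is convex and finite dimensional, and $(J(T^+),0)$ is not interior to it. A supporting hyperplane gives $q_0\ge0$ and an affine $Q^+$, with $q_0+\|Q^+\|_\infty=1$, such that

$$q_0J(T^+)\le q_0J(T')-\int\langle Q^+,T'-T^*\rangle\qquad(T'\in\mathcal K).\tag{27}$$

We claim that $q_0>0$ for small $\delta$ and that $Q^+/q_0\to Q$ as $\delta\to0$, uniformly over all choices. It suffices to consider a sequence with $\delta\to0$ along which $(q_0,Q^+)$ converges to some $(q_\infty,Q^\infty)$.

On the tail, $\mathcal K$ imposes only $|T'|\le T_{\max}$. So (27) makes $T^+$ parallel to $Q^+$ almost everywhere there. Since $T^+\to T^*$ in $L^1$, the fact above gives $Q^\infty=\nu Q$ for a real $\nu$.

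Fix a small $\ell>0$. Let $S_+\subset(t_s-\ell,t_s)$ and $S_-\subset(t_s,t_s+\ell)$ consist of the times where

$$|\sigma-\sigma^*|\le\tfrac12\min(T_{\min},T_{\max}-T_{\min}).$$

Their measures tend to $\ell$. Keep $\alpha$ and the tail, and set $\hat\sigma=\sigma\pm\delta^{3/2}\mathbf 1_{S_\pm}$. These are trials. By the form of $J$ and by (13),

$$J(\hat T)-J(T)\le\pm\delta^{3/2}|S_\pm|,\qquad\Pi(\hat T)=\pm\delta^{3/2}|S_\pm|\big(1+O(\ell)+o(1)\big).$$

Proposition 4 moves them into $\mathcal K$ with an $L^1$ change of $o(\delta^{3/2})$. Substitute in (27), use $J(T)-J(T^+)\le\delta^2$, and divide by $\delta^{3/2}\ell$. In the limit,

$$\pm(q_\infty-\nu)\ge-C\ell.$$

As $\ell$ is arbitrary, $q_\infty=\nu$. The normalization makes this number positive, which proves the claim.

On the tail, (27) now gives $T^+=T_{\max}Q^+/|Q^+|$. Thus $|T^+-T^*|\le\varepsilon_1$ there if $\varepsilon_0$ is small. Integrating backward from $t_f$ shows that $v$ and $v^+$ both differ from $v^*$ by at most $\varepsilon_1(t_f-t)\le C\varepsilon_1|v^*|$.

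The increment from $T$ to $T^+$ is therefore $O(\varepsilon_1)$ on the tail, while $s\ge c$ there. For small $\varepsilon_1$, (R1) places this increment in $\Lambda$.

So every minimizer over $\mathcal K\cap\{M=0\}$ is regular and feasible for P2. The two problems consequently have the same minimizers. Finally, divide (27) by $q_0$ and insert the profile $\tilde T$ of Proposition 4. This gives (15). ∎

### C. PROOF OF PROPOSITION 7

Choose a short interval $[0,\ell]$ on which $|\beta|<\eta$. For $w=(w_0,\dots,w_3)$ near zero, put $\tau=t_s+w_0$ and define a profile as follows.

- On the head, $\alpha=\alpha^*+\delta\mathbf 1_{[0,\ell]}$.
- On the head, $\sigma=T_{\max}$ on $(\tau-\delta,\tau)\cup(\tau+\delta,t_2]$, and $\sigma=T_{\min}$ elsewhere.
- On the tail, $T=T^*\exp\big(i(w_1+w_2t+w_3t^2)\big)$.

Since $\alpha=\eta$ near $t_s$, the switching part is a composition of smooth flows. Thus $M$ is $C^1$ in $(\delta,w)$, and it extends to negative $\delta$ by reversing those flows.

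We show that $\partial_wM$ is invertible at zero. A linear functional annihilating its range has the form $\int\langle Q',T-T^*\rangle$ with $Q'$ affine. The derivatives in $w_1,w_2,w_3$ show that the quadratic polynomial $\langle Q',iQ\rangle$ is orthogonal to all quadratic polynomials on the tail, with weight $1/|Q|$. It therefore vanishes, and $Q'=\nu Q$ by the fact in Appendix B.

When only $w_0$ varies, (7) gives $G-\Pi=O(w_0^2)$. Directly, $G=-(T_{\max}-T_{\min})w_0$. So $\partial_{w_0}\Pi\ne0$, which forces $\nu=0$.

The implicit function theorem now gives $w(\delta)=O(\delta)$ with $M=0$. The resulting profile $T_\delta$ satisfies (2) on the head by construction. On the tail, its thrust and velocity are within relative error $O(\delta)$ of the optimal ones, so (2) holds there too.

For this profile, $D=O(\delta)$ within distance $O(\delta)$ of $t_s$, and $D=O(\delta^2)$ elsewhere. Also $\alpha=\eta$ wherever $\mu>0$. So (7) and (A3) give $G=O(\delta^2)$, and $T_\delta$ is regular. The identity $G=-(T_{\max}-T_{\min})w_0$ still holds, so $w_0=O(\delta^2)$. This proves (17).

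On compact subsets of $[0,t_s)$ we have $v=v^*+\delta\xi+O(\delta^2)$, where

$$\dot\xi=iT^*\big(\mathbf 1_{[0,\ell]}+\operatorname{Im}(\xi/v^*)\big),\qquad\xi(0)=0.$$

For small $\ell$, $\xi(\ell)\ne0$. By uniqueness for the homogeneous equation, $\xi$ stays nonzero up to $t_s$.

If $\operatorname{Im}(\xi/v^*)$ vanished on the left half of $I$, then $\xi$ would be a nonzero constant there and $v^*$ would have constant direction. This contradicts (A2). Any compact interval $I'$ of positive length in that half, before $t_s$, on which $\operatorname{Im}(\xi/v^*)\ne0$ therefore satisfies (18). ∎
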